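# Ambiguous Persuasion Is Tractable with One Receiver and Undecidable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies ambiguous persuasion in finite games where receivers have maxmin preferences and update prior by prior, and the sender may use any finite message space. With one receiver, and with several under a Slater-type condition, obedience can be replaced by one explicit reservation-payoff constraint per recommendation. With one receiver, this turns the concavification of Cheng (2021) into a second-order cone program of polynomial size. An $\varepsilon$-optimal device can then be computed in time polynomial in the input and $\log(1/\varepsilon)$. With two receivers, it is undecidable whether the sender gains from ambiguity. With three, it is undecidable whether her value is zero or one.

## 1 Introduction

Beauchêne, Li and Li (2019) show that a sender can improve on Bayesian persuasion (Kamenica and Gentzkow, 2011) by leaving it ambiguous which experiment generates her messages. Their receiver has maxmin preferences (Gilboa and Schmeidler, 1989) and uses full Bayesian updating (Pires, 2002). Cheng (2021) writes the sender's value as a concavification, so that the problem takes the form of a Bayesian one. The function to be concavified, however, is itself a maximum over all convex sets of posteriors.

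A finite Bayesian persuasion problem is a linear program for any number of receivers (Bergemann and Morris, 2016). This paper determines how much of that tractability survives under ambiguity.

The first result removes the sets of posteriors. Each mixed action has a *reservation payoff*, the lowest payoff it yields at a belief to which it is a best response. Up to an arbitrarily small perturbation, the sender can make receivers follow any recommendations that earn their reservation payoffs, however profitable a deviation would be. This always holds with one receiver. With several, it holds under a regularity condition.

The second result solves the one-receiver problem with finitely many actions. It is a second-order cone program, built from recommendations that involve two actions and two states.

The third result shows that no general solution exists beyond one receiver. With two receivers, no algorithm decides whether ambiguity benefits the sender, even in regular games with a single state. Consequently, no revelation principle gives a computable bound on the number of messages. With three receivers, the value cannot even be approximated. The reason is that a receiver's loss in one event must be repaid in another event with exactly the same mixed recommendation. Repayment may impose a loss on the other receiver, and a chain of repayments can carry out any computation.

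Several ingredients come from earlier work.

- My devices use the synonyms of Beauchêne, Li and Li and Cheng's dilation and relabeling of messages. Bose and Renou (2014) use ambiguous communication in mechanism design.
- The saddle-point argument appears in Cheng (2020). That paper and Cheng, Klibanoff, Mukerji and Renou (2024) study a different model, in which the receiver optimizes ex ante.
- Two-state signals appear in Anunrojwong, Iyer and Lingenbrink (2024). Santana and Dey (2020) give cone representations, not generally of polynomial size, for the convex hull of a quadratic constraint over a polytope.
- Giordano (2026) characterizes mediation when players select one belief from a set. Stein, Ozdaglar and Parrilo (2011) and Arieli, Babichenko, Sandomirskiy and Tamuz (2021) find extreme points with infinite support in related two-player problems without ambiguity.
- The idea of simulating a counter machine with a piecewise nonlinear map of one variable is due to Kurganskyy, Potapov and Sancho-Caparrini (2008). The new step here is to enforce such a map with bilinear payoffs.

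Section 2 gives the model and the theorems. Section 3 contains the constructions and proofs.

## 2 The Main Results

### 2.1 Setup

The state space $\Omega$ is finite, and the common prior $p_0$ has full support. Each receiver $i=1,\dots,n$ has a finite action set $A_i$. Let $A=\prod_iA_i$. The receivers' payoffs $u_i$ and the sender's payoff $u_S$ are functions on $A\times\Omega$, extended multilinearly. A *belief* of receiver $i$ is an element $p$ of $\Delta(A_{-i}\times\Omega)$, and $BR_i(p)$ is his set of pure best responses to it.

The sender chooses finite message sets $M_i$, and receiver $i$ observes only $m_i$. A probabilistic device is a map $\pi:\Omega\to\Delta(\prod_iM_i)$. An *ambiguous device* $\Pi$ is a nonempty closed convex set of these, such that each message of each receiver has positive probability under every $\pi\in\Pi$. For $n=1$ this is Cheng's common support condition, with unused messages deleted.

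Given strategies $\sigma_i:M_i\to\Delta(A_i)$, let $p^\pi_{m_i}$ be the belief obtained from $\pi$, $\sigma_{-i}$ and $m_i$ by Bayes' rule. The profile $\sigma$ is an *equilibrium* (cf. Kajii and Ui, 2005) if
$$\sigma_i(m_i)\in\arg\max_{f_i\in\Delta(A_i)}\ \min_{\pi\in\Pi}u_i(f_i,p^\pi_{m_i})\qquad\text{for all }i,m_i .$$
An *equilibrium outcome* is the distribution on $A\times\Omega$ generated by an equilibrium and some $\pi\in\Pi$. The sender selects the equilibrium, so the value of ambiguous persuasion is
$$V^A=\sup_{(\Pi,\sigma)}\ \min_{\pi\in\Pi}\mathbb E_{\pi,\sigma}[u_S].$$
The Bayesian value $V^B$ is the same supremum over singletons $\Pi$. In statements about algorithms, payoffs and the prior are rational and listed explicitly.

### 2.2 Reservation Payoffs

Let $\prod_iR_i$ be the set of rationalizable profiles. It is the largest product set in which each $a_i\in R_i$ is a best response to some belief on $R_{-i}\times\Omega$. The *reservation payoff* of $f_i\in\Delta(A_i)$ is
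$$c_i(f_i)=\min\{u_i(f_i,q):\ q\in\Delta(R_{-i}\times\Omega),\ \operatorname{supp}f_i\subseteq BR_i(q)\},\tag{2.1}$$
with $\min\emptyset=+\infty$. This is a linear program. On its feasible set the objective equals $\max_{a_i}u_i(a_i,q)$. Hence $c_i(f_i)$ depends only on the support of $f_i$ and weakly increases with it. If $c_i(f_i)$ is finite, then $\operatorname{supp}f_i\subseteq R_i$.

A *scheme* $\nu$ is a finitely supported distribution on $\prod_i\Delta(A_i)\times\Omega$ with marginal $p_0$ on $\Omega$. It recommends a mixed action to each receiver. Its *outcome* is the resulting distribution on $A\times\Omega$. Let $p^\nu_{f_i}$ be the belief of receiver $i$ conditional on being recommended $f_i$.

**Definition 2.1.** A scheme is **acceptable** if every recommendation $f_i$ of every receiver satisfies
$$u_i(f_i,p^\nu_{f_i})\ge c_i(f_i).\tag{2.2}$$

Call $a_i\in R_i$ *safe* if it earns at least $c_i(a_i)$ at every point of $R_{-i}\times\Omega$.

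**Definition 2.2.** A game is **regular** if some acceptable scheme with pure recommendations recommends every unsafe rationalizable action and satisfies (2.2) strictly at those actions.

Regularity can be checked by linear programming. It holds whenever some Bayes correlated equilibrium recommends every rationalizable action with strict obedience. Indeed, for an unsafe action, move the conditional belief slightly toward a point where it earns less than $c_i(a_i)$. The action remains optimal and its payoff falls, so (2.2) was strict.

**Theorem 2.3.** *Suppose that $n=1$ or that the game is regular. Then the set of equilibrium outcomes and the set of outcomes of acceptable schemes have the same closure, and*
$$V^A=\sup\{\mathbb E_\nu[u_S]:\ \nu\text{ is acceptable}\}.$$
*Every acceptable scheme has the same outcome as an acceptable scheme in which each recommendation uses at most two actions.*

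For example, consider Chicken, with payoffs $(6,6)$ if both yield, $(2,7)$ if only the first yields, $(7,2)$ if only the second yields, and $(0,0)$ otherwise. The game is regular, and yielding has reservation payoff $2$. An ambiguous device can therefore make both players yield with probability arbitrarily close to one. In a correlated equilibrium this probability is at most $1/2$.

### 2.3 The Concavification with One Receiver

Let $n=1$, and write $u_R$ and $c$ for $u_1$ and $c_1$. By Theorem 2.3, the function to concavify is
$$v(p)=\max\{u_S(f,p):\ u_R(f,p)\ge c(f)\}.$$
The concavification can be carried out explicitly.

Take a set $B$ of one or two actions whose reservation payoff $c(B)$ is finite, and put $G(f,\omega)=u_R(f,\omega)-c(B)$. For each state $\omega$, and for each ordered pair of distinct states $(\omega,\omega')$, form the sets
$$\{(f,\delta_\omega):\ f\in\Delta(B),\ G(f,\omega)\ge0\},$$
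$$\{(f,\ -G(f,\omega')\delta_\omega+G(f,\omega)\delta_{\omega'}):\ f\in\Delta(B),\ G(f,\omega)\ge0\ge G(f,\omega')\}.$$
Each nonempty set of this kind is a possibly degenerate line segment in $\Delta(A)\times\mathbb R_+^\Omega$. There are at most $|A|^2|\Omega|^2$ such *segments*. Let segment $k$ have endpoints $(f_k^0,\rho_k^0)$ and $(f_k^1,\rho_k^1)$.

**Theorem 2.4.** *With one receiver, $V^A$ is the value of the second-order cone program*
$$\begin{aligned}
\sup_{\alpha,\beta,\gamma\ge0}\ &\sum_k\Big(\alpha_ku_S(f_k^0,\rho_k^0)+\beta_k\big[u_S(f_k^0,\rho_k^1)+u_S(f_k^1,\rho_k^0)\big]+\gamma_ku_S(f_k^1,\rho_k^1)\Big)\\
\text{s.t. }&\sum_k\Big((\alpha_k+\beta_k)\rho_k^0+(\beta_k+\gamma_k)\rho_k^1\Big)=p_0,\qquad \beta_k^2\le\alpha_k\gamma_k\ \text{ for all }k.
\end{aligned}$$
*An ambiguous device and an exact equilibrium worth at least $V^A-\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. The device is the convex hull of two probabilistic devices and has at most $2(|\Omega|+|A|)$ messages.*

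The nonlinearity is essential. Take three states, and let actions $a$ and $b$ pay the receiver $(1,0,0)$ and $(0,-1,0)$. The sender earns $1$ if $b$ is played in state $2$, and $0$ otherwise. All reservation payoffs are zero, so
$$v(p)=\frac{p(1)p(2)}{p(1)+p(2)},\qquad v(\delta_3)=0.$$
This function is concave, so $V^A=v(p_0)$, whereas pure recommendations earn nothing. The value of a Bayesian persuasion game with finitely many actions is piecewise linear in the prior, so no such game has this value function.

### 2.4 Two and Three Receivers

**Theorem 2.5.** *From any two-counter machine one can compute two games, each with a single state, rational payoffs and $V^B=0$, with the following properties.*

*(i) The first is a regular game with two receivers. It has $V^A>0$ if the machine halts, and $V^A=0$ otherwise.*

*(ii) The second has three receivers and sender payoffs in $\{0,1\}$. It has $V^A=1$ if the machine halts, and $V^A=0$ otherwise.*

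It is undecidable whether a two-counter machine started with empty counters halts (Minsky, 1967). This gives the following.

**Corollary 2.6.** *With two receivers, it is undecidable whether $V^A>V^B$. Among two-receiver games with $V^A>V^B$, no computable function of the game bounds the number of messages needed to earn more than $V^B$. With three receivers and sender payoffs in $[0,1]$, no algorithm approximates $V^A$ with error below $1/2$.*

These games use payoff ties, and the theorem concerns exact equilibria. I do not know whether the value of every two-receiver game can be approximated.

## 3 The Construction

### 3.1 Supported Schemes

The first step applies to every finite game. Fix a scheme $\nu$ and a recommendation $f_i$. Every distribution over the atoms of $\nu$ at which $i$ is recommended $f_i$ generates a belief. Let $Q^\nu(f_i)$ be the set of these beliefs.

**Definition 3.1.** A belief $q\in Q^\nu(f_i)$ **supports** $f_i$ if $\operatorname{supp}f_i\subseteq BR_i(q)$ and $u_i(f_i,q)\le u_i(f_i,p^\nu_{f_i})$. A scheme is **supported** if each of its recommendations has a supporting belief.

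A pair $(\pi,\sigma)$ *induces* the scheme given by the distribution of $(\sigma_1(m_1),\dots,\sigma_n(m_n),\omega)$.

**Proposition 3.2.**

*(i) If $\sigma$ is an equilibrium of $\Pi$ and $\pi$ lies in the relative interior of $\Pi$, then $(\pi,\sigma)$ induces a supported scheme.*

*(ii) For every supported scheme $\nu$ there is an ambiguous device $\Pi=\operatorname{co}\{\pi^0,\pi^1\}$, with two messages per recommendation, and an equilibrium under which every $\pi\in\Pi$ induces $\nu$.*

*Consequently, $V^A$ is the supremum of $\mathbb E_\nu[u_S]$ over supported schemes.*

*Proof.* (i) Let $\nu$ be the induced scheme and $f_i$ a recommendation. Among the messages with $\sigma_i(m_i)=f_i$, choose one that minimizes $u_i(f_i,p^\pi_{m_i})$. The set $P=\{p^{\pi'}_{m_i}:\pi'\in\Pi\}$ is compact and convex, being a linear-fractional image of $\Pi$. By the minimax theorem there is $q\in P$ such that $(f_i,q)$ is a saddle point. Thus $\operatorname{supp}f_i\subseteq BR_i(q)$ and
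$$u_i(f_i,q)\le u_i(f_i,p^\pi_{m_i})\le u_i(f_i,p^\nu_{f_i}).$$
Since $\pi$ is relatively interior, any $(m,\omega)$ that is possible under some member of $\Pi$ is possible under $\pi$. Hence $q\in Q^\nu(f_i)$.

(ii) For each recommendation $f_i$, fix a supporting belief $q$ and a distribution $\theta_{f_i}$ over atoms that generates it. Choose $\eta\in(0,1)$ with $\eta\theta_{f_i}(z)\le\nu(z\mid f_i)$ for all $i$, $f_i$ and atoms $z$.

Given the state, draw an atom $z$ from $\nu$. Then draw independent bits $b_i$, with $b_i=1$ having probability $\eta\theta_{f_i}(z)/\nu(z\mid f_i)$. Device $\pi^0$ sends $(f_i,b_i)$ to receiver $i$, and $\pi^1$ sends $(f_i,1-b_i)$. Each receiver plays $f_i$, so every $\pi\in\Pi$ induces $\nu$.

Under $\pi^0$ and conditional on $f_i$, the two messages have probabilities $\eta$ and $1-\eta$. They generate the beliefs $q$ and $q'=(p^\nu_{f_i}-\eta q)/(1-\eta)$. Under $\pi^1$ their roles are exchanged. So both messages always have positive probability, and each generates the set of beliefs $\operatorname{co}\{q,q'\}$.

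Since $u_i(f_i,q')\ge u_i(f_i,q)$, the action $f_i$ guarantees $u_i(f_i,q)$ on this set. No action guarantees more, because $f_i$ is a best response to $q$. $\square$

### 3.2 Replacing Obedience

*Proof of Theorem 2.3.* In a supported scheme, every action used is a best response to a belief about actions used. These actions are therefore rationalizable, and every supporting belief is feasible in (2.1). So supported schemes are acceptable. By Proposition 3.2 and the density of the relative interior of $\Pi$, the first two claims follow once every acceptable $\nu$ is approximated by supported schemes.

For any finitely supported nonnegative measure on $\prod_i\Delta(A_i)\times\Omega$, define the *slack* of $f_i$ as the integral of $u_i-c_i(f_i)$ over the atoms that recommend $f_i$ to $i$. Slack is linear in the measure. A scheme is acceptable exactly when all slacks are nonnegative.

Let $\mathcal F_i$ consist of the recommendations of $\nu$ to $i$ and the pure actions in $R_i$. For $f_i\in\mathcal F_i$, let $q(f_i)$ solve (2.1). Put
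$$\zeta=\sum_i\sum_{f_i\in\mathcal F_i}\delta_{f_i}\otimes q(f_i).$$
In each term, the state and pure recommendations to the other receivers are drawn from $q(f_i)$. That term contributes zero slack to $f_i$. Hence only unsafe pure actions can have negative slack under $\zeta$, and this cannot happen when $n=1$. When $n>1$, add to $\zeta$ a large multiple of the scheme in Definition 2.2. All slacks are now nonnegative.

Scale this measure down until its marginal on $\Omega$ is at most $p_0$. In each state, distribute the missing mass according to a correlated equilibrium of the game in that state. A correlated equilibrium is supported by its own conditional beliefs, so it uses rationalizable actions and adds nonnegative slack. Call the resulting acceptable scheme $\nu'$.

For $\varepsilon\in(0,1)$, the scheme $(1-\varepsilon)\nu+\varepsilon\nu'$ is acceptable, has recommendations in the sets $\mathcal F_i$, and contains all atoms of $\zeta$. So $q(f_i)$ supports $f_i$ in it. This is the required approximation.

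For the last claim, fix a recommendation $f_i$ of an acceptable scheme. It lies in the polytope
$$\{f\in\Delta(\operatorname{supp}f_i):\ u_i(f,p^\nu_{f_i})\ge c_i(f_i)\}.$$
This is a simplex cut by one half-space, so its vertices use at most two actions. Replace $f_i$ by an independently drawn vertex with mean $f_i$. The outcome and the other receivers' slacks are unchanged. Each vertex $f$ receives nonnegative slack, since $c_i(f)\le c_i(f_i)$. Repeat for each original recommendation. $\square$

### 3.3 Solving the Concavification

*Proof of Theorem 2.4.* Write $(f_k^t,\rho_k^t)=(1-t)(f_k^0,\rho_k^0)+t(f_k^1,\rho_k^1)$ for $t\in[0,1]$. I first show that
$$V^A=\sup\Big\{\sum_{k,t}\tau_{k,t}\,u_S(f_k^t,\rho_k^t):\ \sum_{k,t}\tau_{k,t}\,\rho_k^t=p_0\Big\},\tag{3.1}$$
where $\tau\ge0$ has finite support.

A feasible $\tau$ defines the scheme $\sum\tau_{k,t}\,\delta_{f_k^t}\otimes\rho_k^t$. It is acceptable, because $G(f,\rho)\ge0$ and $c(f)\le c(B)$ on every segment.

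Conversely, take an acceptable scheme whose recommendations use at most two actions. For a recommendation $f$ with support $B$, the vector $\nu(f,\cdot)$ lies in the cone $\{\rho\ge0:G(f,\rho)\ge0\}$. This cone is an orthant cut by one half-space. It is generated by the vectors $\delta_\omega$ with $G(f,\omega)\ge0$ and the vectors $-G(f,\omega')\delta_\omega+G(f,\omega)\delta_{\omega'}$ with $G(f,\omega)>0>G(f,\omega')$. So the scheme arises from a feasible $\tau$, and Theorem 2.3 gives (3.1).

The objective and constraints of (3.1) depend on $\tau$ only through
$$(\alpha_k,\beta_k,\gamma_k)=\sum_t\tau_{k,t}\big((1-t)^2,\ t(1-t),\ t^2\big).$$
These triples are nonnegative and satisfy $\beta^2\le\alpha\gamma$ by Cauchy–Schwarz. Every such triple arises. If $\alpha>0$, it is the sum of $(\alpha,\beta,\beta^2/\alpha)$ and $(0,0,\gamma-\beta^2/\alpha)$, each of which comes from a single $t$. If $\alpha=0$, it comes from $t=1$. Substitution gives the stated program.

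For the algorithm, restrict $t$ to a grid of mesh $\eta=2^{-m}$. Replace each $t$ by the mixture of its grid neighbors $t_-,t_+$ with mean $t$. This preserves the constraint in (3.1) and changes $f^t\otimes\rho^t$ by
$$(t-t_-)(t_+-t)\,(f^1-f^0)\otimes(\rho^1-\rho^0).$$
Now $(t-t_-)(t_+-t)\le\eta\min\{t,1-t\}$ and $\min\{t,1-t\}\|\rho^1-\rho^0\|_1\le\|\rho^t\|_1$. Also $\sum\tau_{k,t}\|\rho_k^t\|_1=1$. So the restriction costs at most $2\eta\max|u_S|$.

The restricted problem is a linear program. Its dual minimizes $\psi\cdot p_0$ over $\psi\in\mathbb R^\Omega$ subject to
$$\psi\cdot\rho_k^t-u_S(f_k^t,\rho_k^t)\ge0\qquad\text{for all }k\text{ and all grid points }t.$$
The left side is a polynomial of degree at most two in $t$. A violated constraint can therefore be found by checking $0$, $1$ and the grid points next to its critical point.

A linear program whose constraints have polynomial encoding length and can be separated in polynomial time can be solved in polynomial time, together with a basic optimal solution of its dual (Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.9 and Lemma 6.5.15). This yields an optimal $\tau$ on the grid with at most $|\Omega|$ nonzero entries, in time polynomial in the input length and $m$.

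Finally, apply the perturbation of Section 3.2, which adds only pure recommendations, and then Proposition 3.2(ii). Both steps use linear programs and rational arithmetic of polynomial size. Choose the mesh and the perturbation so that each costs at most $\varepsilon/2$. $\square$

### 3.4 Encoding a Counter Machine

A function of $(x,y)$ is *bi-affine* if it is affine in each variable separately. Such functions are the expected payoffs of two players who each mix between two actions. The next lemma encodes a machine in bi-affine functions $g,h,w$. The functions $\lambda$ will serve as multipliers on the constraints (2.2).

**Lemma 3.3.** *From a two-counter machine one can compute a rational $\varepsilon>0$ and a finite directed graph, with no loops and at most one arc between any two vertices, carrying the following rational data.*

- *Each vertex $\ell$ has a compact interval $I_\ell$ and a rational function $\lambda_\ell$ without poles on $I_\ell$.*
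- *Two vertices, $\mathrm{start}$ and $\mathrm{halt}$, have $\lambda(x)=x$, and $I_{\mathrm{start}}$ is a point.*
- *Each arc $e=(\ell,\ell')$ has bi-affine functions $g_e,h_e,w_e$, with $g_e<0<h_e$ on $I_\ell\times I_{\ell'}$.*

*With $F_e(x,y)=\lambda_\ell(x)g_e(x,y)+\lambda_{\ell'}(y)h_e(x,y)+w_e(x,y)$, the following hold.*

*(i) If the machine halts, there are a directed walk $\mathrm{start}=\ell_0,\dots,\ell_m=\mathrm{halt}$ and points $x_j\in I_{\ell_j}$ such that $F_{(\ell_{j-1},\ell_j)}(x_{j-1},x_j)=0$ for $j=1,\dots,m$.*

*(ii) If it does not halt, there are functions $\varphi_\ell:I_\ell\to[0,1]$ with $\varphi_{\mathrm{start}}\equiv0$ and $\varphi_{\mathrm{halt}}\equiv\varepsilon$ such that, for every arc $e=(\ell,\ell')$,*
$$\varphi_\ell(x)g_e(x,y)+\varphi_{\ell'}(y)h_e(x,y)\le F_e(x,y)\quad\text{on }I_\ell\times I_{\ell'}.$$

*Proof.* **Step 1: one real register.** The machine is a finite list of lines. One line halts, and we may assume it is not the first. Every other line either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the result.

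Encode counter values $(a,b)$ by $N=11\cdot2^a3^b$, held in a register $t\in[0,\infty]$. A *rule* $(s,D,T,s')$ says that at line $s$, if $t\in D$, one replaces $t$ by $T(t)$ and goes to $s'$. Let $r\in\{2,3\}$ be the prime of the counter concerned.

An increment is the rule $(s,[0,\infty],rt,s')$. Consider a test at $s$ that goes to $s'$ on zero and to $s''$ otherwise. Add a line $\tilde s$ and the rules
$$(s,[9,\infty],\,t+1/t,\,\tilde s),\qquad(\tilde s,[r,\infty],\,t-r,\,\tilde s),\qquad(\tilde s,[0,\tfrac12],\,1/(rt),\,s''),$$
$$(\tilde s,[j,j+\tfrac12],\,1/(t-j),\,s')\qquad\text{for integers }0<j<r.$$
The first rule stores $1/N$ in the fractional part. The second reduces the integer part modulo $r$. The others return $N/r$ if $r$ divides $N$, and $N$ otherwise. So the rules simulate the machine. Rules at the same line have disjoint domains, and the run lies in one of these domains until it halts.

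Change coordinates to $x=1/(1+t)\in[0,1]$. The run starts at $x=1/12$, and the domains become compact rational intervals. Fix a rational $\delta\in(0,1]$ no larger than the distance between any two domains at the same line.

Each map other than $J(t)=t+1/t$ becomes a fractional linear map with no pole on its domain. Such a map is a composition of affine maps and at most one inversion $x\mapsto1/x$ on a compact subinterval of $(0,\infty)$. For the remaining map, use the identity
$$J\Big(\frac{3t+1}{t+3}\Big)=\frac{10J(t)+12}{3J(t)+10}.$$
It shows that in the new coordinate this map is the composition
$$x\mapsto\xi=\frac{3-2x}{1+2x},\qquad \xi\mapsto y=J(\xi),\qquad y\mapsto\frac{10-3y}{7y-2},$$
where $x\in[0,\frac1{10}]$, $\xi\in[\frac73,3]$ and $y\in[\frac{58}{21},\frac{10}3]$.

Every rule is therefore a composition of affine maps, inversions on positive intervals, and $J$ on $[\frac73,3]$.

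**Step 2: eight identities.** Expanding shows that each row of the table satisfies
$$\lambda(x)g(x,y)+\tilde\lambda(y)h(x,y)+w(x,y)=\kappa(x,y)\,\big(y-T(x)\big)^2.\tag{3.2}$$

| | $T(x)$ | $\lambda(x)$ | $\tilde\lambda(y)$ | $g$ | $h$ | $w$ | $\kappa$ |
|---|---|---|---|---|---|---|---|
| 1 | $\alpha x+\beta$ | $x$ | $y$ | $\alpha^2x$ | $y$ | $\beta^2+2\alpha\beta x-2\beta y-2\alpha xy$ | $1$ |
| 2 | $x$ | $x$ | $y-1/y$ | $x$ | $y$ | $1-2xy$ | $1$ |
| 3 | $1/x$ | $x-1/x$ | $y$ | $-1$ | $xy$ | $x-2y$ | $x$ |
| 4 | $x$ | $x$ | $y^2$ | $x-2y$ | $1$ | $0$ | $1$ |
| 5 | $x$ | $x^2$ | $3y^3+2y$ | $6x-9y$ | $1$ | $-2y$ | $3(2x+y)$ |
| 6 | $x$ | $3x^3+2x$ | $3y^3+6y-1/y$ | $3x-4y$ | $y$ | $1-4xy$ | $3(3x^2+2xy+y^2+2)$ |
| 7 | $x+1/x$ | $3x^3+6x-1/x$ | $y^2$ | $2x-3y$ | $3xy-6$ | $8+12xy$ | $3x(2x+y)$ |
| 8 | $x$ | $x^2$ | $y$ | $x-2y$ | $xy$ | $0$ | $x$ |

Row 1 performs an affine map, rows 2–3 an inversion, and rows 4–8 the map $J$. Within each group, the $\tilde\lambda$ of one row is the $\lambda$ of the next. Each group begins and ends with the identity function, so groups can be concatenated.

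**Step 3: the graph.** Give each line, including the added ones, a vertex with interval $[0,1]$ and $\lambda(x)=x$. The halting line gives the vertex $\mathrm{halt}$. Replace each rule $(s,D,T,s')$ by a path from $s$ to $s'$ through new vertices, as follows.

- The first arc, called the *entry arc*, is the identity map from row 1. Its head has interval $D$.
- The middle arcs perform $T$ using the table. Each head has as its interval the image of the preceding interval.
- The last arc is the identity map from row 1, with head $s'$.

On each arc, the tail carries the row's $\lambda$ and the head its $\tilde\lambda$. Add the vertex $\mathrm{start}$, with interval $\{1/12\}$ and an identity arc from row 1 to the first line. Each rule's path has at least three arcs, so there are no loops and no two arcs join the same pair of vertices.

On every rectangle $I_\ell\times I_{\ell'}$ we have $\kappa>0$. We also have $g<0$ in rows 3 and 5–8, and $h>0$ in rows 2–8. For instance, $3x-4y\le9-\frac{28}3$ in row 6, and $2x-3y\le6-\frac{58}7$ in row 7.

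The remaining signs can be arranged. If $\lambda(x)=x$, replacing $(g,w)$ by $(g-b,\,w+bx)$ preserves (3.2) for any constant $b$. If $\tilde\lambda(y)=y$, so does replacing $(h,w)$ by $(h+b,\,w-by)$. Use these changes to make $g_e<0<h_e$ on all arcs.

Let $T_e$ be the map of arc $e$. The run of the machine defines a sequence of pairs $(\ell_j,x_j)$ that follows arcs, with $x_j=T_e(x_{j-1})$. By (3.2), this proves (i).

**Step 4: weights.** Compute a common rational Lipschitz constant $L\ge1$ for the maps $T_e$ on their tail intervals, and a common rational lower bound $\kappa_0>0$ for the functions $\kappa$. Put $C=2\max\{L^2,1/\kappa_0\}$. I choose rational weights $\varepsilon_\ell\in(0,1]$ such that, on every arc $e=(\ell,\ell')$,
$$C\varepsilon_{\ell'}h_e\le\min\{1,\ -\varepsilon_\ell\, g_e\}\quad\text{on }I_\ell\times I_{\ell'}.\tag{3.3}$$

Begin with weight $1$ at all lines. Going backward along each path, give each new vertex a weight large enough that $C\varepsilon_{\ell'}h_e\le-\varepsilon_\ell g_e$ on its outgoing arc. Do the same for $\mathrm{start}$. On entry arcs, obtain this inequality by subtracting a further constant from $g_e$ as in Step 3, which leaves $F_e$, $h_e$ and $C$ unchanged. Finally, multiply all weights by a small common factor. This gives (3.3).

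Set $\varepsilon=\varepsilon_{\mathrm{halt}}\delta^2$. All these choices are computed from the rules, without running the machine.

**Step 5: a machine that does not halt.** Let $O_\ell$ be the set of values that the run takes at $\ell$. Put $d_\ell(x)=\min\{\delta,\operatorname{dist}(x,O_\ell)\}$, where the distance to the empty set is infinite. I claim that on every arc,
$$d_{\ell'}(y)\le|y-T_e(x)|+L\,d_\ell(x).\tag{3.4}$$

This is clear if $d_\ell(x)=\delta$. Otherwise take any $o\in O_\ell$. If the run leaves $(\ell,o)$ along $e$, then $T_e(o)\in O_{\ell'}$. If it leaves along another arc, then $e$ is an entry arc and $o$ lies in the domain of another rule, so $|y-T_e(o)|=|y-o|\ge\delta$. In both cases
$$d_{\ell'}(y)\le|y-T_e(o)|\le|y-T_e(x)|+L|x-o|.$$
Taking the infimum over $o$ gives (3.4).

By (3.2) and (3.4), $d_{\ell'}(y)^2\le C\big(F_e(x,y)+d_\ell(x)^2\big)$. Put $\varphi_\ell=\varepsilon_\ell d_\ell^2$. Then (3.3) gives
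$$\varphi_{\ell'}(y)h_e\le C\varepsilon_{\ell'}h_e\big(F_e+d_\ell(x)^2\big)\le F_e-\varphi_\ell(x)g_e .$$
Since $O_{\mathrm{start}}=I_{\mathrm{start}}$ and $O_{\mathrm{halt}}=\emptyset$, this proves (ii). $\square$

### 3.5 The Game

Take the graph of Lemma 3.3 and a rational $K\ge1+\max_\ell\max_{I_\ell}|\lambda_\ell|$. Add an isolated vertex $\mathrm{gift}$ with a one-point interval. The game has one state and is symmetric in its two receivers.

For each vertex $\ell$, a receiver has one *inside action* for each endpoint of $I_\ell$, and one *outside action* $z_\ell$. A mixture of the inside actions of $\ell$ is determined by its mean $x\in I_\ell$ and is written $(\ell,x)$.

When one receiver plays $(\ell,x)$ and the other plays $(\ell',y)$, payoffs are as follows. All entries are bi-affine, so they are the expectations of their values at the endpoints.

| Case | Player of $(\ell,x)$ | Player of $(\ell',y)$ | Sender |
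|---|---|---|---|
| $e=(\ell,\ell')$ is an arc | $-g_e$ | $-h_e$ | $K(g_e+h_e)-w_e$ |
| $\ell=\ell'=\mathrm{start}$ | $-1$ | $-1$ | $2K+x+y$ |
| $\ell=\ell'=\mathrm{halt}$ | $1$ | $1$ | $2\varepsilon-2K-x-y$ |
| $\ell$ or $\ell'$ is $\mathrm{gift}$ | $1$ | $1$ | $-4K$ |
| none of these, in either order | $0$ | $0$ | $0$ |

Let $H$ be a rational number above all receiver payoffs in the table. The remaining payoffs are these.

- An outside action earns $H$ against an inside action and $0$ against an outside action.
- An inside action of $\ell$ earns $0$ against $z_\ell$ and $-1$ against any other outside action.
- The sender earns $-3KH$ if exactly one action is outside, and $0$ if both are.

Outside actions are always best responses and earn at least $0$. An inside action of $\ell$ is a best response only to the belief concentrated on $z_\ell$, where it earns $0$. So all actions are rationalizable. Call a mixed action *admissible* if it uses inside actions of at most one vertex. Then $c_i(f)=0$ if $f$ is admissible, and $c_i(f)=+\infty$ otherwise.

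The game is regular. Outside actions are safe, and every inside action earns $1$ under the uniform distribution over inside pairs that contain $\mathrm{gift}$.

**Lemma 3.4.** *If the machine does not halt, there is a function $\Lambda$ from admissible mixed actions to $[0,2K]$ such that*
$$u_S(f_1,f_2)+\Lambda(f_1)u_1(f_1,f_2)+\Lambda(f_2)u_2(f_1,f_2)\le-KH\Pr\nolimits_{f_1,f_2}(\text{exactly one action is outside}).$$

*Proof.* If $f$, conditional on an inside action, equals $(\ell,x)$ with $\ell\ne\mathrm{gift}$, put $\Lambda(f)=K+\lambda_\ell(x)-\varphi_\ell(x)$. Otherwise put $\Lambda(f)=0$. Hold the two multipliers fixed, and expand the left side over the inside and outside parts of $f_1$ and $f_2$.

If both parts are outside, the expression is $0$. If exactly one is outside, it is at most $-3KH+2KH$.

If both are inside, use the payoff table. On an arc the expression is $-F_e+\varphi_\ell g_e+\varphi_{\ell'}h_e$, which is nonpositive by Lemma 3.3(ii). At $\mathrm{start}$ it is $0$, and at $\mathrm{halt}$ it is $2\varepsilon-2\varepsilon=0$. With $\mathrm{gift}$ it is at most $-4K+4K$. In the remaining case it is $0$. $\square$

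### 3.6 Value of Persuasion

*Proof of Theorem 2.5(i).* The outcome of an equilibrium under a single probabilistic device is a correlated equilibrium. In it, an inside action is played only against an outside action, so the sender earns at most $0$. Two outside actions give her $0$. Hence $V^B=0$.

Suppose the machine does not halt. In an acceptable scheme all recommendations are admissible and earn nonnegative conditional payoffs. So $\mathbb E[\Lambda(f_i)u_i]\ge0$ for both receivers, and Lemma 3.4 gives $\mathbb E[u_S]\le0$. By Theorem 2.3, $V^A=0$.

Suppose the machine halts. Take the walk in Lemma 3.3(i) and put $f^j=(\ell_j,x_j)$. Let $g_j<0<h_j$ be the values of $g$ and $h$ at $(x_{j-1},x_j)$ on the $j$th arc. With $\theta_0=h_0=1$, define
$$\theta_j=\frac{\theta_{j-1}h_{j-1}}{-g_j}\quad(1\le j\le m),\qquad\theta_{m+1}=\theta_mh_m .$$
Put mass $\theta_0$ on $(f^0,f^0)$ and mass $\theta_{m+1}$ on $(f^m,f^m)$. For $1\le j\le m$, put mass $\theta_j$ on each of $(f^{j-1},f^j)$ and $(f^j,f^{j-1})$.

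A receiver recommended $f^j$ loses $\theta_jh_j$ in one event and gains the same amount in the next. So every recommendation earns exactly zero, and the normalized measure is an acceptable scheme.

To find the sender's total payoff, add to it the payoff at each recommendation $f^j$, multiplied by $K+\lambda_{\ell_j}(x_j)$. This adds zero. Event by event, the sum is $0$ at $\mathrm{start}$, $-F_e=0$ on each arc, and $2\varepsilon$ at $\mathrm{halt}$. Her total is therefore $2\varepsilon\theta_{m+1}>0$. By Theorem 2.3, $V^A>0$. $\square$

*Proof of Theorem 2.5(ii).* Add a third receiver, who chooses *open* or *close*.

- If he opens, receivers 1 and 2 are paid as before, and he receives the former sender's payoff.
- If he closes, he earns $0$, outside actions earn $0$, and inside actions earn $-1$.

The new sender earns $1$ if receiver 1 plays an inside action, and $0$ otherwise.

Outside actions are still always best responses. An inside action of $\ell$ is a best response only to the belief concentrated on $(z_\ell,\text{open})$. Each receiver has an action that guarantees $0$. So in a supported scheme every recommendation earns a nonnegative conditional payoff, and the recommendations to receivers 1 and 2 are admissible.

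Suppose the machine does not halt, and take a supported scheme. No receiver has a positive payoff under *close*, so Lemma 3.4 gives
$$0\le\mathbb E\big[u_3+\Lambda(f_1)u_1+\Lambda(f_2)u_2\big]\le-KH\Pr(\text{open, and exactly one action is outside}).$$
The event on the right therefore has probability zero. If a recommendation $f_1$ used an inside action of $\ell$, its supporting belief would require the atom $(f_1,z_\ell,\text{open})$, and the event would have positive probability. So receiver 1 never plays an inside action. By Proposition 3.2, $V^A=0$.

Suppose the machine halts. Take the measure from part (i) and always recommend *open*. Receivers 1 and 2 earn zero at each recommendation, and receiver 3 earns a positive total. Let $a$ be an inside action of the machine's first line, so that $(a,a,\text{open})$ pays every receiver zero.

For each $f\in\{f^0,\dots,f^m,a\}$, with vertex $\ell$, add positive mass on $(f,z_\ell,\text{open})$ and $(z_\ell,f,\text{open})$. Keep these masses small enough that receiver 3's total remains positive. Then add an arbitrarily large mass on $(a,a,\text{open})$ and normalize. The resulting scheme is supported:

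- Each inside recommendation earns zero and is supported by the belief concentrated on $(z_\ell,\text{open})$.
- Each outside recommendation is supported by its own conditional belief.
- The recommendation *open* is supported by the belief concentrated on $(a,a)$.

The sender's payoff is arbitrarily close to $1$, so $V^A=1$ by Proposition 3.2.

Finally, in a correlated equilibrium an inside action is played only against an outside action and *open*. If this happened with positive probability, receiver 3 would earn a negative payoff from opening and would close. Hence $V^B=0$. $\square$

*Proof of Corollary 2.6.* The first and last claims follow directly from Theorem 2.5. Suppose a computable number $b$ of messages per receiver sufficed to earn more than $V^B$ whenever this is possible. By Proposition 3.2, the game in Theorem 2.5(i) would then have $V^A>0$ exactly when some supported scheme with at most $b^2$ atoms gives the sender a positive payoff. This is a first-order statement about finitely many real numbers, so it is decidable (Tarski, 1951). Halting would then be decidable, a contradiction. $\square$
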